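# Sublinear convergence of a coderivative-based regularized Newton method on semialgebraic convex functions with quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the coderivative-based regularized Newton method with Armijo damping and vanishing regularization, Ouyang, Tan and Zhu obtain only a sublinear rate, even when the gradient is strongly metrically subregular. We ask whether linear convergence returns if the objective is also convex and semialgebraic. It does not, and the worst case depends on the dimension. We consider convex semialgebraic $C^{1,1}$ functions with quadratic growth at a unique minimizer, regularization parameters proportional to $\|\nabla f(x^k)\|^\theta$ with $\theta>0$, bounded and uniformly positive definite regularization matrices, and an Armijo constant below $1/2$. In the plane the objective error is always $O(e^{-c\sqrt k})$, and it can be as large as $e^{-C\sqrt k}$. In $\mathbb R^3$, for every fixed regularization matrix and every rational $\nu\in(0,\theta)$, we construct a function on which the error has exact order $k^{-2/\nu}$ from an open set of starting points. Hence the exponent in the elementary bound $O(k^{-2/\theta})$ cannot be improved within the semialgebraic class. For $\nu<\theta/2$, the function can be chosen so that no selection of the matrices along the run changes this rate. A logarithmic regularization rule restores linear convergence on the whole class.

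**Key Words.** Regularized Newton method; Second-order subdifferential; Strong metric subregularity; Semialgebraic functions; Worst-case convergence rate

**AMS subject classification:** 90C53; 49J52; 90C25; 14P10.

## 1 Introduction

Newton's method for the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^n \tag{1}$$

is commonly globalized by regularizing the Hessian and damping the step. If $f$ is only of class $C^{1,1}$, the Hessian can be replaced by Mordukhovich's second-order subdifferential $\partial^2f$ [13]. This gives the iteration

$$-\nabla f(x^k)\in\partial^2f(x^k)(d^k)+\rho_kB_kd^k,\qquad x^{k+1}=x^k+\tau_kd^k, \tag{2}$$

where $B_k$ is positive definite and $\tau_k$ comes from Armijo backtracking. To retain fast local convergence, one lets $\rho_k$ vanish according to the *power rule*

$$\rho_k=\bar\rho\,\|\nabla f(x^k)\|^\theta,\qquad \bar\rho,\theta>0. \tag{3}$$

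The usual choice is $\theta=1$ and $B_k=I$. For convex functions with Lipschitz Hessians it yields quadratic convergence under a local error bound [12].

For $C^{1,1}$ functions, Khanh, Mordukhovich, Phat and Tran [10] proved that this choice converges linearly if $\nabla f$ is metrically regular, and superlinearly if $\nabla f$ is also semismooth\*. Shi and Chao [18] admitted general matrices $B_k$ and replaced metric regularity by subregularity together with a higher-order semismooth\* condition.

Ouyang, Tan and Zhu [16] dispensed with semismoothness and assumed only Hölder strong metric subregularity of order $p$. A Lipschitz gradient forces $p\le1$, so $p=1$ is the most favorable case. There they prove linear convergence when $\rho_k$ stays away from zero [16, Theorem 3.6]. Under (3) with $\theta=1$, their bound on the objective error is $O(1/k)$ [16, Theorem 3.8].

One may suspect that only pathological functions can produce such a loss. Slow examples for Newton-type methods, like many counterexamples in convex optimization, are typically built by interpolating infinitely many prescribed data [5, 6]. That freedom is absent for semialgebraic functions, whose Lipschitz gradients are moreover always semismooth [4]. This suggests the following question.

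*Does (2)–(3) converge linearly when $f$ is convex and semialgebraic and $\nabla f$ is strongly metrically subregular at the minimizer?*

Steepest descent converges linearly on these functions, and so does the semismooth Newton method of [1], which searches over the regularization parameter. Fast convergence with singular Jacobians is known under additional conditions such as strict complementarity [8]. The examples of Jarre and Toint [9] concern a different failure, namely convergence of unregularized Newton iterates to a nonstationary point. We know of no earlier answer to the question.

We answer it in the negative and determine the worst case. Assume that the eigenvalues of the matrices $B_k$ lie in a fixed compact subinterval of $(0,\infty)$. For the lower bounds, assume also that the Armijo constant is less than $1/2$, as in [10].

- In $\mathbb R^3$, for any constant matrix $B_k\equiv B$ and any rational $\nu\in(0,\theta)$, the objective error can have exact order $k^{-2/\nu}$ from an open set of starting points (Theorem 3.3). A classical argument gives the upper bound $O(k^{-2/\theta})$. For the method of [10], the worst-case exponent on semialgebraic functions is therefore $2$.
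- If $\nu<\theta/2$, one function produces the order $k^{-2/\nu}$ for all choices of $B_k$ and all $0\le\rho_k\le\bar\rho\|\nabla f(x^k)\|^\theta$ (Theorem 3.3).
- In $\mathbb R^2$ the error is always $O(e^{-c\sqrt k})$ (Theorem 4.2), and this is optimal up to the value of $c$ (Theorem 4.3).

The functions in the lower bounds depend on the parameters of the algorithm.

Section 2 collects preliminary facts, including a logarithmic rule for $\rho_k$ that avoids the slowdown. Section 3 treats dimension three, Section 4 treats the plane, and Section 5 lists the remaining questions.

## 2 Notations and Preliminary Results

We write $a\lesssim b$ if $a\le Cb$ with a constant $C>0$ independent of the point or iteration under consideration, and $a\asymp b$ if $a\lesssim b\lesssim a$. We put $a_+=\max\{a,0\}$.

**Definition 2.1.** *The class $\mathcal T_n$ consists of the convex semialgebraic functions $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that $f(0)=0$ and $f(x)\gtrsim\|x\|^2$ near $0$.*

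For convex functions this growth condition is equivalent to strong metric subregularity of $\nabla f$ at $(0,0)$ [2]. Let $f\in\mathcal T_n$, and let $L$ be a Lipschitz constant of $\nabla f$. The sublevel sets of $f$ are bounded, and on bounded sets

$$f(x)\asymp\langle\nabla f(x),x\rangle\asymp\|\nabla f(x)\|^2\asymp\|x\|^2. \tag{4}$$

By [14, Theorem 2.1.5] and convexity,

$$\frac{\|\nabla f(x')-\nabla f(x)\|^2}{2L}\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\langle\nabla f(x')-\nabla f(x),x'-x\rangle. \tag{5}$$

Let $\mathcal H(x)$ be the Clarke Jacobian of $\nabla f$ at $x$. Its elements are symmetric and satisfy $0\preceq H\preceq LI$. With $\partial$ denoting the limiting subdifferential, we have [17, Chapter 9]

$$\partial^2f(x)(d)=\partial\langle d,\nabla f\rangle(x)\subset\mathcal H(x)d. \tag{6}$$

We use curve selection, cell decomposition and Puiseux expansions [3], together with two further facts.

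**(F1)** Along an absolutely continuous curve, for almost every $t$ one has $\frac d{dt}\nabla f(x(t))=H\dot x(t)$ for all $H\in\mathcal H(x(t))$. This is [7, Theorem 5.8] applied to the components of $\nabla f$. For a semialgebraic curve the exceptional set is semialgebraic, hence finite.

**(F2)** There is $\gamma_f>0$ such that $\|\nabla f(x)-Hx\|\lesssim\|x\|^{1+\gamma_f}$ for bounded $x$ and all $H\in\mathcal H(x)$ [4].

The method of [16] is the following.

**Algorithm 1.** Given $x^0\in\mathbb R^n$ and $\sigma,\beta\in(0,1)$, repeat for $k=0,1,\dots$:

1. Put $g^k=\nabla f(x^k)$, and stop if $g^k=0$.
2. Choose $B_k\succ0$, $\rho_k\ge0$ and $d^k$ satisfying the inclusion in (2).
3. Let $\tau_k$ be the largest $\tau\in\{1,\beta,\beta^2,\dots\}$ that passes the test $f(x^k+\tau d^k)\le f(x^k)+\sigma\tau\langle g^k,d^k\rangle$.
4. Put $x^{k+1}=x^k+\tau_kd^k$.

Throughout, the matrices $B_k$ are symmetric with eigenvalues in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. By (6),

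$$(H_k+\rho_kB_k)d^k=-g^k\quad\text{for some }H_k\in\mathcal H(x^k). \tag{7}$$

By convexity, the step sizes that pass the test form an interval containing $0$. Thus $\tau_k=\tau$ whenever $\tau$ is a power of $\beta$ that passes while $\tau/\beta$ fails.

The next lemma is a form of the classical Zoutendijk estimate; see [15, Chapter 3].

**Lemma 2.2.** *Let $f\in\mathcal T_n$, and let the numbers $\rho_k$ be positive and bounded. Put $D_k=-\langle g^k,d^k\rangle$ and $c_k=D_k/(\|g^k\|\|d^k\|)$. Then*

$$D_k\gtrsim\|g^k\|^2,\qquad c_k^2\gtrsim\rho_k,\qquad f(x^k)-f(x^{k+1})\ge\sigma\tau_kD_k\gtrsim c_k^2\|g^k\|^2 .$$

*If $\tau_k<1$, then also $\|x^{k+1}-x^k\|\gtrsim c_k\|g^k\|$.*

*Proof.* By (7), $D_k\ge\|g^k\|^2/(L+\rho_k\lambda_{\max})$ and $D_k\ge\rho_k\lambda_{\min}\|d^k\|^2$. This gives the first two estimates, and the third when $\tau_k=1$. If $\tau_k<1$, then $\tau_k/\beta$ fails the test, and the descent lemma gives $\tau_k\|d^k\|\ge2\beta(1-\sigma)c_k\|g^k\|/L$. The remaining assertions follow. ∎

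**Proposition 2.3.** *Let $f\in\mathcal T_n$, and consider an infinite run of Algorithm 1.*

*(i) Under (3) we have $f(x^k)=O(k^{-2/\theta})$.*

*(ii) If $\rho_k$ is bounded and $\rho_k\gtrsim\|g^k\|^{\gamma_f}$, then $f(x^k)\to0$ Q-linearly. In particular, the rule $\rho_k=\bar\rho/\log(2+1/\|g^k\|)$ gives Q-linear convergence of the values for every $f\in\mathcal T_n$.*

*Proof.* (i) Lemma 2.2 and (4) give $f(x^k)-f(x^{k+1})\gtrsim f(x^k)^{1+\theta/2}$. Hence $f(x^k)^{-\theta/2}$ increases by at least a fixed amount at each step.

(ii) By (7), $(H_k+\rho_kB_k)(x^k+d^k)=\rho_kB_kx^k-(g^k-H_kx^k)$. Together with (F2) this gives $\|d^k\|\lesssim\|x^k\|$. Hence $c_k\gtrsim1$, and Lemma 2.2 applies. ∎

The following lemma allows us to construct examples locally.

**Lemma 2.4.** *Let $F$ be semialgebraic, convex and $C^{1,1}$ near $0$, with $F(x)\asymp\|x\|^2$ there. Then $F$ coincides near $0$ with some $f\in\mathcal T_n$.*

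*Proof.* Take a small $\delta>0$ and a semialgebraic $C^2$ cutoff $\zeta$ that equals $1$ for $\|x\|\le2\delta$ and $0$ for $\|x\|\ge3\delta$. The convex function $(\|x\|-\delta)_+^2$ has Hessian at least $I$ for $\|x\|\ge2\delta$. So $f=\zeta F+C(\|x\|-\delta)_+^2$ works for large $C$. ∎

Both of our examples perturb the same planar function. For $\omega\in(0,1/2]$ and $z\in\mathbb R^2$, put $m_1=\max_i|z_i|$, $m_2=\min_i|z_i|$, and

$$Q(z)=\frac{m_1^2}2+\frac{(m_2-\omega m_1)_+^2}{2(1-\omega^2)},\qquad K=\{z:|z_2|\le\omega z_1\}. \tag{8}$$

By *the symmetries* we mean the maps generated by $z\mapsto-z$ and the swap $z_1\leftrightarrow z_2$. They preserve $Q$ and carry $K$ to four cones that meet only at $0$. On $K$ we have $Q=z_1^2/2$. Outside the four cones,

$$Q=\frac{z_1^2-2\omega|z_1z_2|+z_2^2}{2(1-\omega^2)},$$

which has a positive definite Hessian. Thus $Q\in\mathcal T_2$.

## 3 Polynomial rates in dimension three

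Fix $\sigma\in(0,1/2)$, $\beta\in(0,1)$, $\bar\rho,\theta>0$ and a rational $\nu>0$. We treat two regimes.

**(A)** $B_k\equiv B$, the numbers $\rho_k$ are given by (3), and $\nu<\theta$.

**(B)** The matrices $B_k$ and the numbers $0\le\rho_k\le\bar\rho\|g^k\|^\theta$ are arbitrary, and $\nu<\theta/2$.

We write $x=(z,w)\in\mathbb R^2\times\mathbb R$. In regime (A) we choose orthonormal coordinates in which the $w$-axis is an eigenvector of $B$.

The function below has a thin channel around the plane $w=0$. Inside the channel the Newton direction is long and points across it, so the line search returns a tiny step size and the iterates bounce from side to side. They slowly approach a wall. When they reach it, one full step moves them to a smaller copy of the initial configuration.

**Parameters.** Choose an integer $s\ge1$ so large that $\alpha=\nu/(2s+1)\le1/2$ and

$$\theta>\nu+3\alpha\ \text{ in regime (A)},\qquad\theta>2\nu+3\alpha\ \text{ in regime (B)}. \tag{9}$$

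Choose $\eta\in(0,1/25]$ with $1-\eta\ge\beta(1+3\eta)$. Choose an integer $j\ge 1$ so large that

$$q=\big((1+2\eta)\beta^j\big)^{1/\nu}\quad\text{satisfies}\quad q\le\alpha,\qquad4q^2<1-2\sigma. \tag{10}$$

Put $\mu=(1-\alpha)\nu$, and take $\omega=q/(2\alpha)$ in (8).

**The function.** Let $y,u$ be positive semialgebraic $C^2$ functions on $\mathbb R^2\setminus\{0\}$ that are positively homogeneous of degree one, are invariant under the symmetries, and satisfy

$$y=z_1,\qquad u=z_1+\frac{z_2}{2\omega}\qquad\text{on }K.$$

They are obtained by joining these linear forms to $\|z\|$ with a cutoff in $z_2/z_1$. In the linear coordinates $(y,u)$, the cone $K$ is given by $y/2\le u\le3y/2$. Put

$$t=uy^{\alpha-1},\qquad A=yt^s,\qquad T=t^{2s+4},\qquad X=w/A .$$

The channel is the set where $X\in J:=[-\eta,1+\eta]$. Let

$$\Psi(X)=\operatorname{dist}(X,J)^2-\tfrac12\operatorname{dist}(X,2J)^2 .$$

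Choose piecewise polynomial $C^2$ functions $\psi,\chi$ supported in $[-3,3]$ such that:

- $\psi$ is convex on $[-1,2]$ and equals $|X-\frac12|$ on $[-1,\frac14]\cup[\frac34,2]$;
- $\chi(X)=X^2/2$ on $[-1,2]$.

Define $F(0,w)=w^2/2$ and, for $z\ne0$,

$$F(z,w)=Q(z)+\tfrac12y^\alpha u^2+A^2\Big[\Psi(X)+T\big(\mu^{-1}u^{-\nu}\psi(X)+\chi(X)\big)\Big]. \tag{11}$$

In this section $r=\|z\|$ and $\varepsilon=r^\alpha$, and all $o$-terms are uniform as $r\to0$. Note that

$$A\asymp r\varepsilon^s,\qquad T\asymp\varepsilon^{2s+4},\qquad u^\nu\asymp r^\nu=\varepsilon^{2s+1}. \tag{12}$$

**Lemma 3.1.** *The function $F$ coincides near $0$ with some $f\in\mathcal T_3$. For small $z\ne0$ its Hessians, including the one-sided ones, are positive definite.*

*Proof.* All exponents are rational, so $F$ is semialgebraic. On each of the regions $X\ge3$ and $X\le-3$, the last term of (11) is $w^2/2$ minus a constant multiple of $A^2$. For $|X|\le3$, differentiating that term costs a factor $O(1/r)$ in $z$ and a factor $O(1/A)$ in $w$. It follows that $F=Q+w^2/2+o(r^2)$, that $\nabla F$ is continuous, and that the Hessian is bounded near $0$ wherever it exists. Thus $F$ is $C^{1,1}$ near $0$ and $F\asymp\|x\|^2$ there.

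Let $G=Q+\frac12y^\alpha u^2$. On $K$ we have $G_{yy}=1+O(\varepsilon)$, $G_{yu}=O(\varepsilon)$ and $G_{uu}=y^\alpha$. Outside the four cones, $\nabla^2Q$ is uniformly positive definite. Consequently

$$F_{zz}=\nabla^2G+O(\varepsilon^{2s})\succeq c\varepsilon I\quad\text{for some }c>0 .$$

If $X\notin J$, then $F_{ww}=\Psi''+O(\varepsilon^3)\ge1/2$ and $F_{zw}=O(\varepsilon^s)$. If $X\in J$, then $F_{ww}\ge T$ and $F_{zw}=O(\varepsilon^{s+3})$. In both cases $\|F_{zw}\|^2/F_{ww}=O(\varepsilon^2)$, so the Schur complement is positive definite for small $r$. Hence $F$ is convex near $0$, and Lemma 2.4 applies. ∎

Let $V$ be the linear vector field on $K$ given by $\dot y=-y$ and $\dot u=-(1-\alpha)u$. Put $\Delta=\mu^{-1}TAu^{-\nu}$. Differentiation along $V$ gives

$$\dot t=0,\qquad\dot T=0,\qquad\dot A=-A,\qquad\Delta+\dot\Delta=\mu\Delta. \tag{13}$$

**Lemma 3.2.** *Let $z\in\operatorname{int}K$ be small, and let $X\in(-2\eta,\eta]\cup[1-\eta,1+2\eta)$. Put $e=1$ on the first interval and $e=-1$ on the second. Every direction $d=(d_z,d_w)$ allowed by Algorithm 1 satisfies*

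$$d_z=V(z)+o(r),\qquad\langle\nabla f(x),d\rangle=-y^2+o(r^2), \tag{14}$$

*and is of one of the following two types:*

$$\text{channel direction:}\quad d_w=eAu^{-\nu}\Theta(z)-w+o(A), \tag{15}$$

$$\text{wall direction:}\quad d_w=-w+o(A). \tag{16}$$

*The first type occurs if $X\in\operatorname{int}J$, and the second if $X\notin J$. The function $\Theta$ is independent of $w$, $e$ and the iteration, and satisfies $\Theta=1+o(1)$ and $\nabla\Theta=o(1/r)$.*

*Proof.* We use the linear coordinates $(y,u,w)$. In these coordinates the regularization matrix remains bounded, and in regime (A) it remains block diagonal.

*Case 1: $X\in\operatorname{int}J$.* Near the point we have $f=G+P$, where

$$P=e\Delta\,(A/2-w)+\tfrac12Tw^2 .$$

Introduce the unknowns $\xi=(d_y/y,\ d_u/u,\ eu^\nu d_w/A)$, and divide the three Newton equations by $y$, $y^\alpha u$ and $e\Delta$, respectively. Write $\Delta=\mu^{-1}y^{a_1}u^{a_2}$ and $T=y^{b_1}u^{b_2}$. Up to perturbations of the coefficients and constant terms, the equations are

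$$\begin{aligned}1+\xi_1&=0,\\ 1+\alpha\xi_1+\xi_2&=0,\\ -1-a_1\xi_1-a_2\xi_2+\mu\xi_3&=-e\mu Xu^\nu(1+b_1\xi_1+b_2\xi_2).\end{aligned} \tag{17}$$

Call a perturbation *regular* if it is a function of $z$ alone that is $o(1)$ and has gradient $o(1/r)$. Call it *negligible* if it is $o(r^\nu)$. The perturbations are as follows.

- The term $\frac12y^\alpha u^2$ adds homogeneous functions of degree $\alpha$ to the first equation. These are regular.
- The first two equations contain $-ed_w\nabla\Delta=-\xi_3Au^{-\nu}\nabla\Delta$. After the division its coefficients are homogeneous of degree at least $\alpha$, hence regular.
- The remaining contributions of $P$ to those two equations are $P_z$, $P_{zz}d_z$ and $wd_w\nabla T$. By (12) their coefficients are $O(r\varepsilon^{2s+3})$. After the division they are $O(\varepsilon^{2s+2})$, hence negligible.
- The regularization contributes coefficients of size $O(\rho_k\varepsilon^{-2s-4})=O(r^{\theta-\nu-3\alpha})$. In regime (B) they are negligible by (9). In regime (A), block diagonality makes each of them equal to $\rho_k$ times a homogeneous function of $z$. Since $P_z=O(r\varepsilon^{2s+3})$ and $P_w=O(r\varepsilon^{s+3})$, we have $\rho_k=\bar\rho\|\nabla G\|^\theta(1+O(\varepsilon^{2s+3}))$. By (9), each is the sum of a regular and a negligible term.

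The left side of (17) has a constant invertible lower triangular matrix. By (13), it vanishes at $\xi^*=(-1,\alpha-1,1)$, and $b_1\xi_1^*+b_2\xi_2^*=0$. Let $\xi^0(z)$ solve the system with zero right side and with the regular perturbations only. Then $\xi^0=\xi^*+o(1)$ and $\nabla\xi^0=o(1/r)$. Restoring the right side and the negligible terms gives

$$\xi=\xi^0(z)-(0,0,eXu^\nu)+o(r^\nu).$$

This proves (15) with $\Theta=\xi_3^0$, and the first part of (14). The second part follows because $P_wd_w=O(r^2\varepsilon^2)$.

*Case 2: $X\notin J$.* Now $f=G+P+(w-aA)^2$, where $a$ is the nearer endpoint of $J$. Use $\xi_3=d_w/A$, and divide the third equation by $2A$ instead. Up to $o(1)$ in the coefficients, the first two equations are those of (17). The third is

$$\frac{w+d_w}{A}-a\,\frac{A+\langle\nabla A,d_z\rangle}{A}=0 .$$

Since $A+\dot A=0$, we obtain (14) and (16).

*Case 3: $X$ is an endpoint $a$ of $J$.* Near the point, $f=G+P+\varphi_+^2$ with $\varphi=\pm(w-aA)$. Put $v=\nabla\varphi(x)$ and $M=\nabla^2(G+P)(x)+\rho_kB_k\succ0$. By the scalarization formula in (6),

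$$(M+2\lambda vv^\top)d=-\nabla f(x)\quad\text{for some }\lambda\in[0,1].$$

Moreover $\lambda\in\{0,1\}$ if $\langle v,d\rangle<0$, because the limiting subdifferential of $-\varphi_+$ is $\{0,-v\}$.

Let $d^0$ be the solution for $\lambda=0$. It satisfies (15), so it points into the channel and $\langle v,d^0\rangle<0$. Hence

$$\langle v,d\rangle=\frac{\langle v,d^0\rangle}{1+2\lambda\langle v,M^{-1}v\rangle}<0 .$$

Thus $\lambda\in\{0,1\}$, and the computation of Case 1 or Case 2 applies. ∎

**Theorem 3.3.** *Let $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $\bar\rho,\theta>0$, let $\nu>0$ be rational, and assume regime (A) or (B). There are $f\in\mathcal T_3$ and an open set $U\subset\mathbb R^3$ with $0\in\operatorname{cl}U$ such that every run of Algorithm 1 starting in $U$ is infinite and satisfies*

$$\|x^k\|\asymp k^{-1/\nu},\qquad f(x^k)\asymp k^{-2/\nu}\qquad(k\to\infty).$$

*Proof.* Take $f$ from Lemma 3.1. For a power $\tau$ of $\beta$, put $S=\tau u^{-\nu}$. Call $x$ a *$\tau$-entry point* if, possibly after swapping $z_1$ and $z_2$,

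$$z\in K,\qquad|u/y-1|<\eta,\qquad|X|<\eta^2/4,\qquad|S-1|<\eta/2. \tag{18}$$

The swap preserves $f$ and the form of both regimes. Let $U$ be the set of all $\tau$-entry points for all sufficiently small powers $\tau$. It is open and accumulates at $0$.

**Claim 1.** *Suppose that a channel direction is used at a point with $3/4\le u/y\le5/4$, and let $\tau\asymp r^\nu$. Then the trial point $x^+=x+\tau d$ satisfies*

$$X^+=X+e\widetilde S+o(\tau),\qquad\text{where }\ \widetilde S=\frac{\tau u^{-\nu}\Theta(z)}{1-\tau}. \tag{19}$$

*It passes the test if $\operatorname{dist}(X^+,J)=O(\tau)$, and fails it if $\operatorname{dist}(X^+,J)\ge\eta$.*

By (13) and (14), $A^+=A(1-\tau+o(\tau))$. Together with (15) this gives (19). The terms of (11) containing $\psi$ and $\chi$ are $O(r^2\varepsilon^{2s+3})=o(\tau r^2)$. Since $\Psi(X)=0$,

$$f(x^+)-f(x)=-\tau y^2+(A^+)^2\Psi(X^+)+o(\tau r^2).$$

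In the first case the middle term is $o(\tau r^2)$, and the test is passed by (14). In the second case that term is $\gtrsim r^2\varepsilon^{2s}$, which dominates $\tau y^2\asymp r^2\varepsilon^{2s+1}$. This proves Claim 1.

Now let $x^0$ be a $\tau$-entry point, and put $m=X_0+S_0/2$. Let $N\le\infty$ be the first index at which a wall direction is used.

**Claim 2.** *We have $N\asymp1/\tau$. For $k\le N$ we have $z^k\in K$, $3/4\le u_k/y_k\le5/4$ and $\|x^k\|\asymp\tau^{1/\nu}$. Moreover,*

$$S_N=1+2\eta-|2m-1|+o(1). \tag{20}$$

We show by induction that every step before $N$ has step size $\tau$ and sign $e_k=(-1)^k$. As long as this holds, (14) and the bounds on $\Theta$ give

$$\frac{S_{k+1}}{S_k}=1+\mu\tau+o(\tau),\qquad\frac{u_{k+1}/y_{k+1}}{u_k/y_k}=1+\alpha\tau+o(\tau),\qquad\widetilde S_{k+1}-\widetilde S_k=\mu\tau S_k+o(\tau). \tag{21}$$

Consecutive values of $X$ before index $N$ lie in $J$ and differ by $S_k+o(1)$. Hence $S_0\le S_k\le1+3\eta$ up to the current index, and so $k=O(1/\tau)$. Since $\alpha\le\mu$ and $\eta\le1/25$, (21) keeps $u_k/y_k$ in $[3/4,5/4]$.

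Consider the midpoints $m_k=X_k+e_k\widetilde S_k/2$. By (19) and (21),

$$m_{k+1}-m_k=-\tfrac12e_k\mu\tau S_k+o(\tau).$$

The signs alternate, so $m_{k+2}-m_k=o(\tau)$. Summing over $O(1/\tau)$ steps yields

$$X_k=m-\tfrac12e_kS_k+o(1). \tag{22}$$

By (18) and (22), $X_k\le\eta$ for even $k$ and $X_k\ge1-\eta$ for odd $k$. Also $X_0,X_1\in\operatorname{int}J$, and $X_k=X_{k-2}+O(\tau)$ for $k\ge2$. Thus Lemma 3.2 applies at $x^k$ with $e=(-1)^k$.

Suppose that a channel direction is used there. The trial value for the step $\tau$ lies in $J$ if $k=0$, and equals $X_{k-1}+O(\tau)$ if $k\ge1$. So $\tau$ passes. The step $\tau/\beta$ moves $X$ across the channel by at least $(1-\eta)/\beta\ge1+3\eta$. Since $J$ has length $1+2\eta$, that step fails. This completes the induction and shows that $N=O(1/\tau)$.

Finally, $X_{N-1}\in J$, while $X_N$ is within $O(\tau)$ of an endpoint of $J$. Taking the larger of $|X_{N-1}-\frac12|$ and $|X_N-\frac12|$ in (22) gives (20). By (18),

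$$|2m-1|<\tfrac12\eta(1+\eta), \tag{23}$$

so $S_N-S_0\ge\eta/2$. By (21), $N\gtrsim1/\tau$. This proves Claim 2.

**Claim 3.** *The point $x^{N+1}$ is a $\beta^j\tau$-entry point.*

At $x^N$, the vector $z+V(z)$ has linear coordinates $(y,u)=(0,\alpha u_N)$. By (14) and (16),

$$z+d_z=(0,qu_N)+o(r),\qquad w+d_w=o(A).$$

Therefore $f(x^N+d^N)=\frac12q^2u_N^2+o(r^2)$, while $f(x^N)=\frac12y_N^2+o(r^2)$. By (10) and (14), the unit step passes.

After the swap, the new point has $u/y=1+o(1)$ and $X=o(1)$. Its value of $S$ relative to $\beta^j\tau$ is

$$\beta^jq^{-\nu}S_N+o(1)=1-\frac{|2m-1|}{1+2\eta}+o(1).$$

By (23), this is within $\eta/2$ of $1$ when $\tau$ is small. This proves Claim 3.

The run thus consists of cycles $i=0,1,\dots$. Cycle $i$ lasts $\asymp(\beta^{ij}\tau)^{-1}$ iterations, during which $\|x^k\|\asymp(\beta^{ij}\tau)^{1/\nu}$. The lengths grow geometrically, so $k\asymp(\beta^{ij}\tau)^{-1}$ throughout cycle $i\ge1$. Together with (4), this proves the theorem. ∎

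**Remark 3.4.** (a) The theorem covers every direction permitted by the coderivative inclusion. Regime (B) includes $\rho_k\equiv0$, so the unregularized damped Newton method can converge at an arbitrarily slow polynomial rate on $\mathcal T_3$.

(b) By Proposition 2.3(ii), no single $f\in\mathcal T_n$ is slow under (3) for all $\theta>0$. Nor can a slow example be piecewise linear-quadratic, since then (F2) holds with every exponent.

## 4 The exact rate in the plane

We now show that the bouncing of Section 3 is impossible in two dimensions. The notation of that section is no longer in force.

Let $f\in\mathcal T_2$, and let $v^\perp$ denote the rotation of $v$ by $\pi/2$. For $x\ne0$, put $g=\nabla f(x)$ and let $\phi(x)$ be the argument of $g$. For $H\in\mathcal H(x)$, put

$$\kappa=\frac{\langle g^\perp,Hg^\perp\rangle}{\|g\|^2}\ge0,\qquad m=\frac{\langle g^\perp,Hx\rangle}{\|g\|^2}.$$

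The Cauchy–Schwarz inequality for $H$ gives $m^2\lesssim\kappa$. Every vector $v$ can be written as

$$v=ax+bg^\perp,\qquad a=\frac{\langle g,v\rangle}{\langle g,x\rangle},\qquad b=\frac{\langle x^\perp,v\rangle}{\langle g,x\rangle}, \tag{24}$$

and $\|v\|\asymp(|a|+|b|)\|x\|$ by (4). By (F1), along a curve with velocity $v$ we have, almost everywhere,

$$\dot\phi=am+b\kappa\quad\text{for all }H\in\mathcal H(x). \tag{25}$$

Let $\mathcal E$ be the semialgebraic set of pairs $(x,H)$ with $0<\|x\|<1$, $H\in\mathcal H(x)$ and $|m|>\kappa$. The next lemma adapts to the angle $\phi$ the idea of characteristic exponents from the proof of the gradient conjecture [11].

**Lemma 4.1.** *There are a finite set $\Phi$ of angles and a finite set $\Gamma\subset(0,\infty)$ with the following property. Put $\vartheta(x)=\phi(x)-\phi_0$, where $\phi_0\in\Phi$ is nearest to $\phi(x)$. If $(x,H)\in\mathcal E$ and $x$ is small, then $m$ and $\vartheta(x)$ have the same sign, and*

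$$|m|\asymp|\vartheta(x)|\asymp\|x\|^\gamma\quad\text{for some }\gamma\in\Gamma .$$

*Proof.* Consider a semialgebraic arc $(x(r),H(r))$ in $\mathcal E$ with $\|x(r)\|=r\downarrow0$. Its Puiseux expansion gives $rx'(r)=x(r)+o(r)$. Since $|m|>\kappa$, (25) yields $r\phi'=(1+o(1))m\ne0$ for small $r$. The vector $g/\|g\|$ is semialgebraic along the arc, so

$$\phi=\phi_0+b_0r^\gamma+\cdots\quad\text{with }b_0\ne0,\ \gamma>0,$$

and this expansion may be differentiated. Hence, along the arc,

$$m\to0,\qquad\frac m{\phi-\phi_0}\to\gamma\in(0,\infty). \tag{26}$$

By curve selection, $m\to0$ uniformly on $\mathcal E$ as $x\to0$.

Near $0$, the projection of $\mathcal E$ to the $x$-plane is a finite union of semialgebraic arcs and open sectors. We can arrange that $f$ is $C^2$ on each sector, and that each sector meets every small circle about $0$ in one circular arc. Along such a circular arc, with velocity $x^\perp$, (25) gives

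$$|\dot\phi|\lesssim|m|. \tag{27}$$

The oscillation of $\phi$ on these circular arcs therefore tends to zero. Comparison with one semialgebraic arc in each piece shows that $\phi$ has a single limit on that piece. Let $\Phi$ consist of these limits.

By (26) and curve selection, all cluster values of the semialgebraic function $\sin\vartheta/m$ on $\mathcal E$, as $x\to0$, lie in $(0,\infty)$. So $m$ and $\vartheta$ have the same sign and comparable size. Now (27) gives $|\dot\vartheta|\lesssim|\vartheta|$, so $\vartheta$ varies by a bounded factor on each circular arc. Comparison with the chosen semialgebraic arcs gives $|\vartheta|\asymp\|x\|^\gamma$, with one exponent for each piece. ∎

**Theorem 4.2.** *Let $f\in\mathcal T_2$ and $\sigma,\beta\in(0,1)$, and let the numbers $\rho_k$ be positive and bounded. If an infinite run of Algorithm 1 converges to $0$, as it always does under (3), then there is $c>0$ such that*

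$$f(x^k)\le e^{-c\sqrt k}\quad\text{for all large }k .$$

*Proof.* We show that, for a sufficiently small $\delta>0$ and all sufficiently small $R=\|x^i\|$,

$$j>i,\quad f(x^j)\ge(1-\delta)f(x^i)\qquad\Longrightarrow\qquad j-i\lesssim\log(1/R). \tag{28}$$

This suffices. Indeed, it shows that only $O(N)$ indices $k$ satisfy $N\delta\le\log(1/f(x^k))<(N+1)\delta$, and summing over $N$ gives the theorem.

Assume the hypothesis of (28). Below, $o(1)$ denotes a quantity that tends to zero uniformly as $(\delta,R)\to0$, and all indices lie in $[i,j)$. We have $\|x^k\|\asymp R$. By Lemma 2.2 and (5),

$$\tau_kD_k=o(R^2),\qquad\tau_k=o(1),\qquad c_k=o(1),\qquad g^{k+1}-g^k=o(R). \tag{29}$$

**Claim 1.** *We have $(x^k,H_k)\in\mathcal E$ and $c_k\gtrsim|\vartheta(x^k)|$. The argument of $d^k$ is $\phi(x^k)\pm\pi/2+o(1)$, where the sign is that of $\vartheta(x^k)$.*

Decompose $d^k$ as in (24). Then $a<0$ and $c_k\asymp|a|/(|a|+|b|)$, so $|a|=o(|b|)$. The inner product of (7) with $(g^k)^\perp$ gives

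$$a(m+\rho')+b(\kappa+\rho'')=0,\qquad|\rho'|\lesssim\rho''\asymp\rho_k .$$

Therefore $m=(1+o(1))(b/|a|)(\kappa+\rho'')$. It follows that $|m|>\kappa$, that $b$ has the sign of $m$, and that $c_k\asymp(\kappa+\rho'')/|m|\gtrsim|m|$. Lemma 4.1 now gives Claim 1.

**Claim 2.** *Let $\phi_0\in\Phi$. Suppose that $p,p'$ have norms $\asymp R$, that $\phi(p)$ and $\phi(p')$ equal $\phi_0+o(1)$, and that $p'-p$ has argument $\phi_0+\pi/2+o(1)$. If $\vartheta(p)>0$, then $\vartheta(p')\ge(1-o(1))\vartheta(p)$.*

Let $v$ be the unit direction of the segment $[p,p']$. The derivative $\langle\nabla f,v\rangle$ is $o(R)$ at both ends, hence on the whole segment by convexity. By (5), $\nabla f=\nabla f(p)+o(R)$ on the segment. Thus $\|x\|\asymp R$ and $\phi=\phi_0+o(1)$ there, and the coefficients of $v$ in (24) satisfy $a=o(1/R)$ and $0<b\asymp1/R$.

Where $|m|\le\kappa$, (25) gives $\dot\vartheta\ge0$. Where $|m|>\kappa$, (25) and Lemma 4.1 give $\dot\vartheta\ge-o(1/R)|\vartheta|$. The segment has length $O(R)$, so Gronwall's inequality proves Claim 2.

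Reflecting the plane if necessary, assume $\vartheta(x^i)>0$. By (29), Claims 1 and 2, and induction, all the points $x^k$ have the same nearest angle $\phi_0$ and satisfy $0<\vartheta(x^k)=o(1)$. Hence every step has direction $v_0+o(1)$, where $v_0$ is the unit vector with argument $\phi_0+\pi/2$. The same is then true of every chord $x^l-x^k$ with $l>k$, and Claim 2 gives

$$\vartheta(x^l)\ge(1-o(1))\vartheta(x^k)\qquad(k<l). \tag{30}$$

**Claim 3.** *There is $c_*>0$, independent of $\delta$ and $R$, such that $\vartheta(x^l)\ge(1+2c_*)\vartheta(x^k)$ whenever $k<l$ and*

$$\langle v_0,x^l-x^k\rangle\ge\frac2\beta\langle v_0,x^{k+1}-x^k\rangle. \tag{31}$$

The step $\tau_k/\beta$ failed the test. So there is a point $p=x^k+\tau d^k$ with $0<\tau<\tau_k/\beta$ and $\langle\nabla f(p),d^k\rangle=-\sigma D_k$. By (5) and (29), $\nabla f(p)=g^k+o(R)$.

From $x^k$ to $p$, the cosine of the angle between the gradient and $d^k$ rises from $-c_k$ to $-(\sigma+o(1))c_k$. Since $d^k$ has argument $\phi(x^k)+\pi/2+o(1)$, this means that

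$$\vartheta(p)-\vartheta(x^k)=(1-\sigma+o(1))c_k\ge3c_*\vartheta(x^k)$$

for a suitable $c_*>0$, by Claim 1. Under (31), the vector $x^l-p$ has direction $v_0+o(1)$. Claim 2 applied to $[p,x^l]$ proves Claim 3.

Now split $[i,j)$ into consecutive blocks. Start a new block when $\vartheta(x^k)$ exceeds $1+c_*$ times its value at the start of the current block. By Lemma 4.1, the numbers $\log\vartheta(x^k)$ stay within a bounded distance of the finite set $\{\gamma\log R:\gamma\in\Gamma\}$. So the number of blocks is bounded independently of $R$.

Let $l$ be the last index of a block, and put $h_k=\langle v_0,x^l-x^k\rangle$. By (30) and Claim 3, inequality (31) fails for each $k<l$ in the block. Thus $h_{k+1}\le(1-\beta/2)h_k$. On the other hand, $h_k=O(R)$. If the block has more than one element, Lemma 2.2 and Claim 1 also give

$$h_{l-1}\gtrsim Rc_{l-1}\gtrsim R^{1+\max\Gamma}.$$

Each block therefore has length $O(\log(1/R))$, which proves (28). ∎

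The logarithm in (28) cannot be removed. Backtracking can need that many steps to reach the end of an almost straight piece of a level curve, and this can recur at every scale.

**Theorem 4.3.** *Let $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $B_k\equiv B$, and let $\rho_k$ be given by (3). There are $f\in\mathcal T_2$, a starting point and $C>0$ such that the run of Algorithm 1 is unique, is infinite, and satisfies*

$$f(x^k)\ge e^{-C\sqrt k}\qquad(k\ge1).$$

*Proof.* Choose a rational $\alpha\in(0,\theta/5)$, and define $\delta\in(0,1)$ by $\delta^{2\alpha}=\beta/9$. Choose $q>0$ with $(2q/\delta)^2<1-2\sigma$, and a power $b$ of $\beta$ with $1+2b<\min\{3/2,1/\beta\}$.

*The function.* Take $\omega=1/2$ in (8). For $|x_2|<x_1$, put

$$y=x_1,\qquad\varepsilon=y^\alpha,\qquad\ell=\tfrac12-\frac{x_2}{x_1},\qquad P=y^2\Big[-\frac q{3\alpha}\varepsilon^3\ell+\frac12\varepsilon^5\ell^2+\frac16\varepsilon^2(\varepsilon-\ell)_+^3\Big].$$

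The cone $K$ corresponds to $0\le\ell\le1$. Multiply $P$ by a semialgebraic $C^2$ cutoff in $x_2/x_1$ that equals $1$ on $[-1/2,1/2]$ and is supported in $(-1,1)$. Extend the product by the symmetries and add $Q$, obtaining a function $F$.

The Hessian of $F-Q$ is $O(\|x\|^{2\alpha})$. On $K$ we have

$$P_{22}=\varepsilon^5+\varepsilon^2(\varepsilon-\ell)_+,\qquad P_{11},P_{12}=O(\varepsilon^3),\qquad\nabla P=O(y\varepsilon^3).$$

So the Hessians of $F$ are positive definite near $0$, both on and off the four cones. Lemma 2.4 gives $f\in\mathcal T_2$, which is $C^2$ in $\operatorname{int}K$ near $0$.

*The direction.* At a small point of $\operatorname{int}K$, the vector $p=x+d$ solves $(H+\rho B)p=Hx-g+\rho Bx$, with $\rho=o(\varepsilon^5)$. The first component of $Hx-g$ is $O(y\varepsilon^3)$, and the second is $y(q\varepsilon^3+O(\varepsilon^4))$. Elimination gives

$$p_1=o(y),\qquad p_2=(1+o(1))\frac{qy\varepsilon^3}{P_{22}},\qquad\langle g,d\rangle=-(1+o(1))y^2. \tag{32}$$

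*The line search.* Let $\ell>\varepsilon$. For a step size $\tau$, put $S=q\tau\varepsilon^{-2}$ and $h=\ell/S$, and suppose that $\varepsilon\lesssim S\lesssim1$. By (32), the trial point has

$$y^+=y(1-\tau+o(\tau)),\qquad\ell^+=S(h-1+o(1)). \tag{33}$$

If $\ell^+\ge0$, the change in $P$ is $O(\tau y^2\varepsilon)$, so the test is passed. If $-\ell^+\gtrsim S$, then $Q(x^+)-\frac12(y^+)^2\gtrsim y^2S^2$. All other changes in $f$ are $O(y^2\varepsilon^2S)$, so the test fails. Applying this to $\tau$ and $\tau/\beta$, we see that a power $\tau$ of $\beta$ is the selected step size whenever $\ell^+\ge0$ and $h\le1+2b$.

*Selection of the starting point.* We construct nested compact segments of starting points. We use repeatedly that, if the range of a continuous function on a segment contains a compact interval, then on some subsegment its range is exactly that interval.

Call a segment *spanning* at index $k$, with a power $\tau$ of $\beta$, if the following hold on it:

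- the iterates up to $x^k$ depend continuously on $x^0$;
- $x^k\in\operatorname{int}K$, possibly after the swap;
- the range of $h$ at $x^k$ is $[2/3,3/2]$.

A phase begins with a spanning segment on which $\ell=1/2+o(1)$. For the first phase we take a suitable piece of the positive $x_1$-axis near $0$. On such a segment, $\varepsilon^2=q\tau h/\ell$ varies by a factor $9/4+o(1)$. Let $\varepsilon_0$ be one of the values of $\varepsilon$. The phase has three parts.

1. While $\tau>\varepsilon_0^{5/2}$, restrict the segment so that $h$ has range $[1+b/2,1+2b]$. The step size is then $\tau$. By (33), the new value of $h$ relative to $b\tau$ is $(h-1)/b+o(1)$, so some subsegment is spanning at the next index with $b\tau$. This part lasts $\asymp\log(1/\varepsilon_0)$ iterations and ends with $S\asymp\sqrt{\varepsilon_0}$. Its step sizes sum to $O(\varepsilon_0^2)$, so $y$ changes by a factor $1+o(1)$.

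2. By (33), the next trial value $\ell^+$ is negative where $h=2/3$ and exceeds $\varepsilon^+$ where $h=3/2$. Restrict the segment so that $1-\ell^+/\varepsilon^+$ has range $[\delta/2,1/2]$. There $\ell^+>0$ and $h=1+o(1)$, so the trial point is the next iterate.

3. At this iterate, (32) gives $p=\big(0,\ qy/(1-\ell/\varepsilon)\big)+o(y)$. The unit step passes by the choice of $q$. After the swap, the new point has $\ell=1/2+o(1)$. Over the segment, its value of $\varepsilon^2$ varies by a factor of at least $\frac49\delta^{-2\alpha}-o(1)=4/\beta-o(1)$, which exceeds $9/(4\beta)$. Hence, for a suitable power $\tau$, the range of $h$ contains $[2/3,3/2]$, and the next phase can begin.

Choose a point in the intersection of all these segments. Its iterates lie where $f$ is $C^2$ with positive definite Hessian, so the run is unique. Each phase multiplies $y$ by a factor between $q$ and a fixed constant less than $1$. The $N$th phase therefore lasts $\gtrsim N$ iterations, and only $O(\sqrt k)$ phases begin before iteration $k$. Together with (4), this proves the theorem. ∎

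## 5 Conclusion

Convexity, semialgebraicity and strong metric subregularity together do not make the coderivative-based regularized Newton method converge linearly under the power rule. For Armijo constants below $1/2$, the worst-case objective error is $e^{-\Theta(\sqrt k)}$ in the plane. In dimension three it is polynomial, with worst-case exponent $2/\theta$. Varying the regularization matrices within fixed spectral bounds cannot prevent polynomial rates, whereas a logarithmically vanishing regularization parameter gives linear convergence on the whole class.

We have not determined whether a single semialgebraic function attains the order $k^{-2/\theta}$, or whether the restriction $\nu<\theta/2$ is necessary for arbitrary matrices. Our lower bounds also do not cover $\sigma\ge1/2$.
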